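# THE COPY COST OF THE QUANTUM SLICED WASSERSTEIN EMBEDDING: HOMODYNE DETECTION IS NOT OPTIMAL UNDER MOMENT BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quantum sliced Wasserstein embedding represents a state of one optical mode by the quantile functions of its quadratures. A homodyne detector samples exactly these distributions, yet we show that it is polynomially suboptimal for learning them. We assume ideal detectors and states whose quadrature moments of order $q>4$ are bounded by a sufficiently large constant. In the worst case, learning the embedding to expected $L^2$ error $\varepsilon$ takes $\varepsilon^{-4-2/(q+1)}$ homodyne shots up to logarithms, with or without adaptive phases. With arbitrary measurements and $q\ne8$, the cost has the exact order $\varepsilon^{-4}(\log(1/\varepsilon))^{-\min(q-4,4)/2}$. Nonadaptive single-copy Gaussian measurements attain this order, and collective measurements cannot improve it, even for estimating a single distance. It is strictly below the classical order $\varepsilon^{-4}$, because positivity of the photon number limits the set of phases at which a quadrature distribution can have a gap. For a single distance, a multilevel homodyne design lowers the known budget $O(\varepsilon^{-6})$ to $O(\varepsilon^{-4}\log^2(1/\varepsilon))$.

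## 1 INTRODUCTION

A state of light is determined by the distributions of its field quadratures. Anonymous (2026) turns this fact into a geometry. The quantile functions of the quadratures form a vector $\Phi(\rho)$ in a Hilbert space, and the distance between two such vectors is the quantum sliced Wasserstein distance $\mathrm{QSW}_2$. Under a moment bound of order $q>4$, that paper estimates the distance with error $O(n^{-1/4}+L^{-1/2})$ from $n$ homodyne shots at each of $L$ random phases. A budget of $B=Ln$ copies then gives error $O(B^{-1/6})$. The paper calls its rate conservative and leaves the choice of phases open.

We ask how far the guarantee can be improved on the same class of states, by changing the estimator, the phases or the detector. The table gives the worst-case errors, for $q\neq 8$ and a sufficiently large moment bound.

| Measurement | One distance | The embedding |
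|---|---|---|
| Homodyne, adaptive or not (up to logarithms) | $B^{-1/4}$ | $B^{-(q+1)/(4q+6)}$ |
| Arbitrary (up to constants) | $B^{-1/4}(\log B)^{-\min(q-4,4)/8}$ | $B^{-1/4}(\log B)^{-\min(q-4,4)/8}$ |

The measurement that defines the embedding loses a power of $B$. No choice of phases recovers that power, but a beam splitter and a second detector do. Quantum states are also slightly easier to learn than classical planar distributions, even though a classical sample reveals all its projections at once. The gain is a power of $\log B$ whose exponent stops growing at the eighth moment.

**Position relative to prior work.** For classical distributions with a bounded moment of order above four, the minimax rate for the sliced 2-Wasserstein distance is $B^{-1/4}$ (Manole et al., 2022; see Tran, 2026, who also settles the squared distance). The classical obstruction is an empty interval between two masses (Bobkov & Ledoux, 2019). We control such intervals with the positive-energy argument of Khalfin (1958) and Hegerfeldt (1998). Minimax analyses of homodyne tomography treat other targets, such as the Wigner function (Butucea et al., 2007). Chen et al. (2026) separate measurement classes for learning Gaussian states in trace distance.

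Our homodyne lower bound places perturbations with vanishing moments along many directions, as Niles-Weed & Shkrob (2026) do to compare sliced and unsliced distances. Here the perturbations must also leave a gap untouched at every phase. The adaptive testing argument follows Arias-Castro et al. (2013). Our estimators use multilevel Monte Carlo (Giles, 2008) and its randomized form (Rhee & Glynn, 2015). We know of no earlier minimax lower bound for $\mathrm{QSW}_2$ or its embedding.

## 2 STATES, MEASUREMENTS AND RISKS

Let $[\hat x,\hat p]=i$, $\hat X_\theta=\hat x\cos\theta+\hat p\sin\theta$ and $u_\theta=(\cos\theta,\sin\theta)$. Write $P_\rho^\theta$ for the law of $\hat X_\theta$ in the state $\rho$, and $F_{\rho,\theta}^{-1}$ for its quantile function. With $\lambda$ the uniform probability measure on the phase circle, put

$$\Phi(\rho)(\theta,t)=F^{-1}_{\rho,\theta}(t),\qquad \mathrm{QSW}_2^2(\rho,\sigma)=\|\Phi(\rho)-\Phi(\sigma)\|^2=\int\mathcal W_2^2(P_\rho^\theta,P_\sigma^\theta)\,d\lambda .$$

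The norm is that of $L^2(\lambda\otimes dt)$, with $t\in(0,1)$. Averaging over $[0,\pi)$ gives the same distance. We fix $q>4$ and use the class of Anonymous (2026, Proposition 4),

$$\mathcal M=\Big\{\rho:\ \sup_\theta\int|x|^q\,P_\rho^\theta(dx)\le K\Big\}.$$

Given $B$ copies of each unknown state, the minimax risks for the embedding and for the distance are

$$\mathcal E(B)=\inf\sup_{\rho\in\mathcal M}\mathbb E\|\widehat\Phi-\Phi(\rho)\|,\qquad \mathcal D(B)=\inf\sup_{\rho,\sigma\in\mathcal M}\mathbb E|\widehat D-\mathrm{QSW}_2(\rho,\sigma)| .$$

The infima run over all estimators and all measurements, including collective ones. The triangle inequality gives $\mathcal D\le2\mathcal E$. An estimate of the embedding supplies the distances from $\rho$ to all known states simultaneously.

A *homodyne protocol* measures one quadrature on each copy. The phase may depend on earlier outcomes and on auxiliary randomness. We write $\mathcal E_{\rm hom}$ and $\mathcal D_{\rm hom}$ for the risks over these protocols.

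We also use *unbalanced heterodyne detection*, in which a beam splitter divides the mode and two homodyne detectors measure conjugate quadratures. The rescaled outcome $Z\in\mathbb R^2$ is distributed as the Wigner function convolved with that of a squeezed vacuum (Leonhardt, 1997). Let $\mathsf M_{j,\alpha}$ be the setting with noise variance $4^{-j}/2$ along $u_\alpha$ and $4^j/2$ across it. For every $\theta$,

$$u_\theta^\top Z\sim P_\rho^\theta*\mathcal N\big(0,v_j(\theta-\alpha)\big),\qquad v_j(t)=\tfrac12(4^{-j}\cos^2t+4^j\sin^2t).\tag{1}$$

In particular $v_j(t)\le4^{-j}$ when $|t|\le4^{-j}$.

Throughout, $c$, $C$ and the constants in $\asymp$ depend only on $q$ and $K$, and sample sizes exceed a threshold depending only on $q$ and $K$. Upper bounds hold for every $K$. Lower bounds assume $K\ge K_0(q)$, a constant fixed by the constructions.

## 3 ESTIMATION WITH ARBITRARY MEASUREMENTS

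Put
$$r_q(B)=B^{-1/4}(\log B)^{-\min(q-4,\,4)/8}.$$

**Theorem 1** (Exact rate)**.** *Let $q>4$, $q\ne8$ and $K\ge K_0(q)$. Then*
$$\mathcal E(B)\asymp\mathcal D(B)\asymp r_q(B).$$
*The rate is attained by unbalanced heterodyne detection with independent random settings, using a procedure that does not depend on $q$ or $K$. At $q=8$ the lower bound holds as stated, and the upper bound holds with an extra factor $(\log\log B)^{1/2}$.*

The logarithm comes from a constraint that classical projections need not obey.

**Proposition 1** (Gaps occupy few phases)**.** *For $\rho\in\mathcal M$ and an interval $I\subset[-r,r]$ of length $w>0$,*
$$\int\log\frac1{P_\rho^\theta(I)}\,d\lambda(\theta)\le3r^2+C\big(1+\log_+(1/w)\big).$$

A rough count explains the threshold. A gap of width $d$ at distance $d$ from the origin can have mass $d^{-q}$ behind it. That mass is known to within $d^{-q/2}B^{-1/2}$, and moving it across the gap costs $d^2$ per unit mass. By Proposition 1, the gap is nearly empty for at most a fraction of order $\min(1,d^2/\log B)$ of the phases. The product is largest at $d\asymp\sqrt{\log B}$ when $q<8$, and at $d\asymp1$ when $q>8$. Appendix B proves the upper bound and constructs states for both regimes.

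The same argument determines the shot noise of the sorted record. Let $\widehat P_n^\theta$ be the empirical law of $n$ homodyne shots at phase $\theta$.

**Proposition 2** (Sharp shot rate)**.** *For $q>4$, $q\neq8$ and $K\ge K_0(q)$,*
$$\sup_{\rho\in\mathcal M}\Big[\int\mathbb E\,\mathcal W_2^2(\widehat P_n^\theta,P_\rho^\theta)\,d\lambda\Big]^{1/2}\asymp r_q(n).$$

This is the quantity that Anonymous (2026) bounds by $O(n^{-1/4})$. The exponent $1/4$ is therefore correct, and the slack is exactly the logarithm in $r_q$.

## 4 ESTIMATION WITH ONE HOMODYNE DETECTOR

**Theorem 2** (Homodyne rate for the embedding)**.** *For $q>4$ and $K\ge K_0(q)$,*
$$c\,(\log B)^{-q/4}\,B^{-\frac{q+1}{4q+6}}\ \le\ \mathcal E_{\rm hom}(B)\ \le\ C\,B^{-\frac{q+1}{4q+6}} .$$
*The lower bound allows adaptive phases and holds already for mixtures of coherent states. The upper bound uses independent uniform phases.*

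The exponent equals $\frac14-\frac1{8q+12}$, so the loss against Theorem 1 is polynomial for every $q>4$. The hard states have two lobes separated by a gap, together with many faint, elongated ridges. Each ridge carries one bit, which transfers mass across the gap in a narrow window of phases. Outside that window the bit has no effect on the quadrature law. Inside it, the bit changes the law essentially only where the lobes supply much larger shot noise. Appendix C gives the construction.

A single distance averages over these windows, so it can be estimated without recovering their bits.

**Proposition 3** (Homodyne rate for one distance)**.** *For $q>4$ and $K\ge K_0(q)$,*
$$c\,r_q(B)\le\mathcal D_{\rm hom}(B)\le C\,B^{-1/4}(\log B)^{1/2}.$$
*The upper bound is attained by a nonadaptive design.*

The design measures many phases with few shots and a few phases with many shots. The estimator needs only sorted records.

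## 5 DISCUSSION AND LIMITATIONS

On the moment class, reallocating shots reduces the cost of one distance from $\varepsilon^{-6}$ to nearly $\varepsilon^{-4}$ copies, and no measurement lowers that exponent. Reaching the same exponent for the whole embedding requires a different detector.

These are asymptotic worst-case results for one mode and ideal detectors. They do not limit regression within a parametric family such as cat states. We make no claim about the computational cost of the embedding estimators. The $\log\log B$ factor at $q=8$ and the exact logarithms for homodyne protocols remain open.

## A TRANSPORT AND SMOOTHING LEMMAS

**Conventions.** Write $\Lambda=\log B$ and $\langle x\rangle=1+|x|$. Fix a smooth nonincreasing function $\Psi$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$. Let $\Omega=\{(x,w):0<w<|x|/4\}$. For a law $P$ with distribution function $F$, define on $\Omega$

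$$A_P=\int\Psi\Big(\frac{y-x}w\Big)P(dy),\qquad \mu_P=\min\big\{P((x-2w,x-w]),\ P((x+w,x+2w])\big\}.$$

Then
$$F(x-2w)+\mu_P\le A_P\le F(x+2w)-\mu_P.\tag{2}$$

The first lemma adapts the double-integral formula for $\mathcal W_2^2$ (Bobkov & Ledoux, 2019, Theorem 2.11) to estimates that need not come from a probability law.

**Lemma 1** (Recovering quantiles)**.** *Every measurable $\widehat A:\Omega\to\mathbb R$ determines a function $\widehat Q$ on $(0,1)$ such that, for every law $P$,*
$$\int_0^1|\widehat Q-F^{-1}|^2dt\le256\iint_\Omega\big(|\widehat A-A_P|-\mu_P\big)_+\,dx\,dw .$$

*Proof.* With areas taken in $\Omega$, let
$$\mathcal L_t(a)=\operatorname{area}\{x+2w<a,\ \widehat A\ge t\}+\operatorname{area}\{x-2w>a,\ \widehat A<t\}.$$
Let $d=b-a>0$. Every point of $\Omega$ with $a<x-2w$ and $x+2w<b$ is counted in $\mathcal L_t(a)+\mathcal L_t(b)$. These points include all those with $x$ in the middle half of $[a,b]$, $|x|\ge d/8$ and $0<w<d/32$. Hence
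$$(b-a)^2\le128\big(\mathcal L_t(a)+\mathcal L_t(b)\big).$$
So $\mathcal L_t$ has bounded sublevel sets, and it is lower semicontinuous by Fatou's lemma. Let $\widehat Q(t)$ be its smallest minimizer, or $0$ if $\mathcal L_t\equiv\infty$. By the measurable projection theorem, this choice is measurable in $t$ and in any parameters of $\widehat A$, after completion. It satisfies $|\widehat Q(t)-F^{-1}(t)|^2\le256\,\mathcal L_t(F^{-1}(t))$. Fubini's theorem gives
$$\int_0^1\mathcal L_t(F^{-1}(t))\,dt\le\iint_\Omega\big[(\widehat A-F(x+2w))_++(F(x-2w)-\widehat A)_+\big],$$
and Eq. (2) completes the proof. □

**Lemma 2** (Transport across a gap)**.** *Suppose distribution functions $F,G$ satisfy $F-G\ge b>0$ on an interval $I$, and $G$ increases by at most $\mu$ on $I$. Then the two laws satisfy $\mathcal W_2^2\ge b^2|I|^2/(\mu+b)$.*

*Proof.* The set $\{(x,t):x\in I,\ G(x)<t\le G(x)+b\}$ has area $b|I|$, and its $t$-coordinates lie in an interval of length $\mu+b$. Its section at height $t$ lies in $[F^{-1}(t),G^{-1}(t)]$. Apply the Cauchy–Schwarz inequality in $t$. □

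**Test functions.** For $(x,w)\in\Omega$ put
$$\psi(y)=\Psi\big((y-x)/w\big)-\mathbf 1\{x>0\},\qquad f(\theta)=\int\psi\,dP_\rho^\theta .$$
Estimating $f(\theta)$ is the same as estimating $A_{P_\rho^\theta}(x,w)$. Since $|\psi|\le1$ and $\psi$ vanishes for $|y|\le3|x|/4$, Markov's inequality gives
$$\int\psi^2\,dP_\rho^\theta\le C\langle x\rangle^{-q}\qquad(\rho\in\mathcal M).\tag{3}$$

**Lemma 3** (Removing Gaussian noise)**.** *There are smooth real functions $g_j(y,v)$, for $j\ge0$ and $0\le v\le4^{-j}$, with the following properties. The constants may depend on $k$ and on the arbitrary integer $M$, but not on $x,w,j,v$.*

*(a) The convolution $\psi_j=g_j(\cdot,v)*\mathcal N(0,v)$ does not depend on $v$, and $\sum_j\psi_j=\psi$ uniformly. Also $\partial_vg_j=-\frac12\partial_y^2g_j$.*

*(b) For $j\ge1$ and $k\ge0$, $\ |\partial_y^kg_j|\le C2^{jk}(1+2^jw)^{-M}(1+2^j|y-x|)^{-M}$.*

*(c) For $k\ge0$, $\ |\partial_y^kg_0|\le C\langle w\rangle^{-k}$ everywhere, and $|\partial_y^kg_0|\le C\langle x\rangle^{-M}$ on $|y|\le|x|/2$. For $k\ge1$, $\ \int|\partial_y^kg_0|\,dy\le C\langle w\rangle^{1-k}$.*

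*Proof.* Take an even smooth $\chi_0$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $j\geq1$ put $\chi_j(\xi)=\chi_0(2^{-j}\xi)-\chi_0(2^{1-j}\xi)$. Let $g_j(\cdot,v)$ be the convolution of $\psi$ with the kernel whose Fourier transform is $\chi_j(\xi)e^{v\xi^2/2}$. This gives (a).

Because $v\le4^{-j}$, the kernel is $2^j\kappa(2^jy)$ with $\kappa$ in a bounded subset of the Schwartz space. For $j\ge1$ the transform of $\kappa$ vanishes on $[-\frac12,\frac12]$, so its antiderivatives of each fixed order are also bounded in that space. For $n\geq1$, the derivative $\psi^{(n)}$ is supported in $I=[x-w,x+w]$ and has $L^1$ norm at most $Cw^{1-n}$. Moving $n$ derivatives onto $\psi$ gives
$$|\partial_y^kg_j|\le C2^{jk}(2^jw)^{1-n}\big(1+2^j\operatorname{dist}(y,I)\big)^{-M}.$$
Take $n=1$ if $2^jw\le1$ and $n=2M+1$ otherwise. Then (b) follows from $1+2^j|y-x|\le(1+2^jw)(1+2^j\operatorname{dist}(y,I))$.

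The global bounds in (c) follow from Young's inequality. For $k\ge1$, put all derivatives on $\psi$ if $w\ge1$, and only one otherwise. The local bound holds because $\psi$ vanishes within distance $|x|/4$ of $y$. □

Below, $M$ is fixed and large enough in terms of $q$.

## B PROOFS FOR ARBITRARY MEASUREMENTS

**Proof of Proposition 1.** Let $\hat N$ be the number operator, with Hermite eigenfunctions $e_k$. Since $\hat N\ge0$, the map
$$G(z)=\mathbf 1_I(\hat x)\,z^{\hat N}\sqrt\rho$$
into the Hilbert–Schmidt operators is holomorphic for $|z|<1$ and continuous for $|z|\le1$. It satisfies $\|G\|\le1$ and $\|G(e^{-i\theta})\|^2=P_\rho^\theta(I)$. The mean of $\|G\|^2$ on the circle $|z|=\frac12$ is
$$\sum_k4^{-k}\rho_{kk}\int_Ie_k^2 .$$
We have $\operatorname{tr}(\rho\hat N)\le K^{2/q}$, so the indices $k\le k_0=\lceil2K^{2/q}\rceil$ carry at least half the trace. By scaling and equivalence of norms, the square of a monic polynomial of degree $k$ has integral at least $c_kw^{2k+1}$ over $I$. Thus some $z_0$ with $|z_0|=\frac12$ satisfies
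$$\|G(z_0)\|^2\ge c\,e^{-r^2}\min(1,w)^{2k_0+1}.$$
Apply the Poisson–Jensen inequality at $z_0$ to the inner product of $G(z)$ with $G(z_0)/\|G(z_0)\|$. The Poisson kernel at $z_0$ is at least $\frac13$, and $\log\|G\|\le0$. Therefore
$$\log\|G(z_0)\|^2\le\tfrac13\int\log P_\rho^\theta(I)\,d\lambda ,$$
which is the claim. □

**Proof of Theorem 1, upper bound.** We may assume $q\le10$, since a higher moment bounds the tenth and $r_q=r_{10}$ for $q\geq10$.

*The estimator.* For each copy, draw a level $J\ge0$ with $\mathbb P(J=j)=p_j=1/((j+1)(j+2))$ and an independent phase $\alpha\sim\lambda$. Measure $\mathsf M_{J,\alpha}$. For each $\theta$ and $(x,w)\in\Omega$, form
$$T=\frac{\pi4^J}{p_J}\,\mathbf 1\{|\theta-\alpha|\le4^{-J}\}\ g_J\big(u_\theta^\top Z,\ v_J(\theta-\alpha)\big),$$
where $|\theta-\alpha|$ is distance on the circle. Given $J=j$, the indicator has probability $4^{-j}/\pi$. Eq. (1) and Lemma 3 give $\mathbb ET=f(\theta)$, with an absolutely convergent sum over $j$. Let $\widehat f$ be the average of $T$ over the $B$ copies. At each phase, apply Lemma 1 to $\widehat A=\widehat f+\mathbf 1\{x>0\}$. This defines $\widehat\Phi$.

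*Variance.* Every wavefunction satisfies $\|\varphi\|_\infty^2\le\|\varphi\|_2\|\varphi'\|_2$. Applied to a spectral decomposition of $\rho$ in the $\hat X_\theta$ representation, this bounds the density of $P_\rho^\theta$ by $(\operatorname{tr}\rho\hat X_{\theta+\pi/2}^2)^{1/2}\le K^{1/q}$. So for any setting with $|\theta-\alpha|\le4^{-j}$, the variable $Y=u_\theta^\top Z$ has density and $q$th moment at most $C$. It follows that
$$\mathbb E(1+2^j|Y-x|)^{-2M}\le C\min(2^{-j},\langle x\rangle^{-q})\le C2^{-j/5}\langle x\rangle^{-4q/5}.$$
Lemma 3(c) gives $\mathbb Eg_0(Y,\frac12)^2\le C\langle x\rangle^{-q}$. With Lemma 3(b),
$$\mathbb ET^2\le C\langle x\rangle^{-q}+C\langle x\rangle^{-4q/5}\sum_{j\ge1}(j+2)^22^{9j/5}(1+2^jw)^{-2M}\le CS^2,$$
where
$$S(x,w)=\langle x\rangle^{-q/2}+\langle x\rangle^{-2q/5}w^{-19/20}\langle w\rangle^{-1}.$$
Hence $\mathbb E|\widehat f-f|^2\le\epsilon^2$ at every phase, with $\epsilon=CSB^{-1/2}$.

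*Integration.* Write $\mu=\mu_{P_\rho^\theta}(x,w)$. Since $(|e|-\mu)_+\le\min(|e|,e^2/\mu)$, Lemma 1 gives
$$\mathbb E\|\widehat\Phi-\Phi(\rho)\|^2\le256\iint_\Omega\int\min(\epsilon,\epsilon^2/\mu)\,d\lambda\,dx\,dw.\tag{4}$$
Where $\mu>B^{-1/4}$, the integrand is at most $\epsilon(\epsilon B^{1/4})^{1/20}$. The function $S^{21/20}$ is integrable on $\Omega$, so this part contributes $O(B^{-1/2-1/80})$.

By Proposition 1 and Markov's inequality,
$$\lambda\{\theta:\mu\le B^{-1/4}\}\le C\big(1+\log_+(1/w)\big)\min(1,\langle x\rangle^2/\Lambda).$$
Since $q\le10$, we also have
$$\int_0^{|x|/4}S\,\big(1+\log_+(1/w)\big)\,dw\le C\big(\langle x\rangle^{1-q/2}+\langle x\rangle^{-2q/5}\big)\le C\langle x\rangle^{1-q/2}.$$
The rest of Eq. (4) is therefore at most
$$\frac C{\sqrt B}\int_{\mathbb R}\langle x\rangle^{1-q/2}\min\Big(1,\frac{\langle x\rangle^2}\Lambda\Big)dx\le\frac C{\sqrt B}\begin{cases}\Lambda^{1-q/4},&4<q<8,\\ \Lambda^{-1}\log\Lambda,&q=8,\\ \Lambda^{-1},&q>8.\end{cases}$$
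Take square roots and use $\mathcal D\le2\mathcal E$. □

**Proof of Theorem 1, lower bound.** We will choose states $\sigma_0,\sigma_1$, a weight $a\le\frac14$, a set of phases $\Theta$ and intervals $I_\theta$. For $\theta\in\Theta$, all but $C/B$ of the mass of $P_{\sigma_0}^\theta$ will lie to the left of $I_\theta$, and all but $C/B$ of the mass of $P_{\sigma_1}^\theta$ to its right. Put $b=\frac14\sqrt{a/B}$ and
$$\rho_0=(1-a)\sigma_0+a\sigma_1,\qquad\rho_1=(1-a-b)\sigma_0+(a+b)\sigma_1 .$$
In both constructions $1/B\le b\le a$ for large $B$. On $I_\theta$ the two distribution functions differ by at least $b/2$, and each increases by at most $C/B$. Lemma 2 gives
$$\Delta^2:=\mathrm{QSW}_2^2(\rho_0,\rho_1)\ge c\sqrt{a/B}\int_\Theta|I_\theta|^2\,d\lambda.\tag{5}$$

Any measurement on $B$ copies can be simulated from the $B$ Bernoulli labels of the mixture. The two label laws have relative entropy at most $Bb^2/(a(1-a))\le\frac1{12}$, so their total variation distance is at most $\frac14$. By Le Cam's two-point argument (Tsybakov, 2009), the expected errors of any $\widehat\Phi$ under the two hypotheses sum to at least $3\Delta/4$. The same holds for $\widehat D$ on the pairs $(\rho_0,\rho_0)$ and $(\rho_1,\rho_0)$. It remains to arrange $\Delta\ge c\,r_q(B)$ with $\rho_0,\rho_1\in\mathcal M$.

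*Case $q\le8$.* Let $\sigma_0$ be the vacuum and $\sigma_1$ the coherent state centred at $(d,0)$, with $d=8\sqrt\Lambda$. Take $a=d^{-q}$, so that the $q$th moments of $\rho_0,\rho_1$ are bounded in terms of $q$. The component laws are $\mathcal N(0,\frac12)$ and $\mathcal N(d\cos\theta,\frac12)$. We may therefore use $\Theta=[-\pi/3,\pi/3]$ and $I_\theta=[\sqrt\Lambda,3\sqrt\Lambda]$. Eq. (5) gives $\Delta^2\ge cB^{-1/2}\Lambda^{1-q/4}$.

*Case $q>8$.* Fix a smooth nonzero $\varphi\ge0$ supported in $[-1,1]$. Let $\gamma_s(y)=(2\pi s)^{-1/2}e^{-y^2/(2s)}$ and $s=1/(2\Lambda)$. Let $\sigma_0$ be the pure state with wavefunction proportional to $\varphi*\gamma_s$. These functions are bounded in the Schwartz space and bounded below in $L^2$, uniformly in $s\le1$. Their quadrature moments are thus uniformly bounded.

The law of $\hat x+t\hat p$ is the position law after the evolution $e^{-it\hat p^2/2}$. Its density is proportional to $|\varphi*\gamma_{s+it}|^2$. For $|t|\le s$ we have $|\gamma_{s+it}(y)|\le(2\pi s)^{-1/2}e^{-y^2/(4s)}$. The mass outside $[-2,2]$ is therefore at most
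$$Cs^{-1}\int_1^\infty e^{-y^2/(2s)}dy\le Ce^{-1/(2s)}=C/B .$$
Let $\sigma_1$ be $\sigma_0$ displaced by $(5,0)$. Take $a=\frac14$, $\Theta=[-\arctan s,\arctan s]$ and $I_\theta=\cos\theta\,[2,3]$. Eq. (5) gives $\Delta^2\ge cB^{-1/2}\Lambda^{-1}$. □

**Proof of Proposition 2.** Take $\widehat A=A_{\widehat P_n^\theta}$. Lemma 1, applied with $P=\widehat P_n^\theta$, shows that $\widehat Q$ is the empirical quantile function almost everywhere. By Eq. (3), $\widehat A$ has mean squared error at most $CS^2/n$. So Eq. (4) and its evaluation apply with $B=n$.

For the lower bound, use $\rho_0,\rho_1$ above with $B=n$. At each phase, the two-point argument bounds the sum of the two mean squared errors below by $\frac38\mathcal W_2^2(P_{\rho_0}^\theta,P_{\rho_1}^\theta)$. Integrate over $\theta$. □

## C PROOFS FOR HOMODYNE PROTOCOLS

### C.1 Lower bound in Theorem 2

**A ridge with prescribed projections.** Let $k=\lceil q\rceil+3$. Choose a real $h\in C_c^\infty((0,1)\cup(2,3))$ with
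$$\int_0^1h=1,\qquad\int y^ih(y)\,dy=0\quad(0\le i\le k).$$
This is possible because $\mathbf 1_{(0,1)},1,y,\dots,y^k$ are linearly independent on that open set. The primitive $\int_{-\infty}^yh$ is bounded and equals $1$ on $[1,2]$. Choose $\eta\in C_c^\infty((0,1))$ with $0\le\eta\le1$ and $\eta=1$ on $[\frac13,\frac23]$. Define $H$ on $\mathbb R^2$ by its Fourier transform,
$$\widehat H(\xi_1,\xi_2)=\widehat h(\xi_1)\,\eta(\xi_2/\xi_1),\qquad\widehat H(0,\xi_2)=0 .$$
This transform is supported in $|\xi_2|\le|\xi_1|$ and is smooth away from the origin. Its derivatives of order $i\le k$ are $O(|\xi|^{k+1-i})$ at the origin and decrease rapidly at infinity. Also $\widehat H(-\xi)=\overline{\widehat H(\xi)}$. Hence $H$ is real, $|H(y)|\le C\langle y\rangle^{-k}$ and $\int H=0$. By the Fourier slice identity, the image of $H(y)\,dy$ under $y\mapsto y_1+ty_2$ has density $\eta(t)h$. Its image under $y\mapsto y_2$ is zero.

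Set $m=\lceil B^{1/(2q+3)}\rceil$ and $\delta=m^{-q-1}$. For $0\le\ell<m$ let
$$H_\ell(y)=m^{-1}H(y'),\qquad y'=(y_1+\ell y_2/m,\ y_2/m).$$
Then $y_1+ty_2=y_1'+(mt-\ell)y_2'$ and $|y|\le3m|y'|$. This gives three facts.

1. Under $y\mapsto y_1+ty_2$, the image of $H_\ell$ has density $\eta(mt-\ell)h$. Under $y\mapsto y_2$ it vanishes.
2. Under $y\mapsto y_1+ty_2$, the image of $|H_\ell|$ has density at most $C/\langle mt-\ell\rangle$, because the line integrals of $|H|$ are bounded.
3. $\|H_\ell\|_1=\|H\|_1$ and $\int|y|^q|H_\ell|\le Cm^q$.

**The states.** Let $\nu$ be the uniform law on $([0,1]\cup[2,3])\times\{0\}$. For $\tau\in\{\pm1\}^m$ put
$$\nu_\tau=(1-\delta m\|H\|_1)\,\nu+\delta\sum_\ell\big(|H_\ell|+\tau_\ell H_\ell\big)\,dy .$$
For large $B$ the first coefficient is at least $\frac12$, and $\nu_\tau$ is a probability measure. By fact 3, its $q$th moment is bounded in terms of $q$.

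Put $s=6\sqrt\Lambda$ and $a=s^{-q}$. Let $\rho_\tau$ be the vacuum with probability $1-a$, and otherwise the coherent state centred at $sY$ with $Y\sim\nu_\tau$. A shot at phase $\theta$ has the law of
$$s\,\iota\,u_\theta^\top Y+\zeta,\qquad\iota\sim\mathrm{Bernoulli}(a),\quad\zeta\sim\mathcal N(0,\tfrac12),$$
with independent variables. Thus $\rho_\tau\in\mathcal M$ when $K\ge K_0(q)$.

Call $\{\theta:\ell<m\tan\theta<\ell+1\}$ window $\ell$. By fact 1, the shot law in window $\ell$ depends on $\tau$ only through $\tau_\ell$. Outside all windows it does not depend on $\tau$.

**Separation.** Let $\Theta_\ell$ be the set of $\theta\in[0,\pi/4]$ with $m\tan\theta-\ell\in[\frac13,\frac23]$. Then $\lambda(\Theta_\ell)\ge c/m$. Fix $\theta\in\Theta_\ell$ and put $I=s\cos\theta\,[\frac43,\frac53]$, so that $|I|\ge\sqrt{2\Lambda}$. The event $|\zeta|\ge|I|$ has probability at most $2B^{-2}$.

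On $I$, the distribution functions for $\tau_\ell=1$ and $\tau_\ell=-1$ therefore differ by at least $2a\delta(1-CB^{-2})\ge a\delta$. Before the noise $\zeta$ is added, only the ridges put mass on $s\cos\theta\,(1,2)$. By fact 2, each law gives $I$ mass at most
$$2B^{-2}+Ca\delta\sum_{i=0}^{m-1}\langle m\tan\theta-i\rangle^{-1}\le Ca\delta\Lambda .$$
Lemma 2 now shows that the two laws satisfy $\mathcal W_2^2\ge c\,a\delta$.

On $\Theta_\ell\times(0,1)$, the embedding $\Phi(\rho_\tau)$ is thus one of two functions at squared distance at least $ca\delta/m$. Given $\widehat\Phi$, let $\widehat\tau_\ell$ select the nearer one. Let $e\in[0,1]$ be the fraction of indices with $\widehat\tau_\ell\ne\tau_\ell$. The sets $\Theta_\ell$ are disjoint, so
$$\|\widehat\Phi-\Phi(\rho_\tau)\|\ge c\sqrt{a\delta e}\ge c\sqrt{a\delta}\;e.\tag{6}$$

**Information.** For every $t$, the density of $Y_1+tY_2$ is at least $\frac14$ on the support of $h$. Flipping $\tau_\ell$ changes it by at most $2\delta|h|$. The $\chi^2$ divergence, and hence the relative entropy, is at most $16\delta^2\|h\|_2^2$. By convexity and data processing, the relative entropy of one shot is at most $Ca\delta^2$ in window $\ell$. It is zero elsewhere.

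Let $\mathbb P_\tau$ be the law of the transcript of an adaptive protocol. Let $n_\ell$ count its shots in window $\ell$, and let $\tau^\ell$ be $\tau$ with bit $\ell$ flipped. The chain rule gives
$$\mathrm{KL}(\mathbb P_\tau\,\|\,\mathbb P_{\tau^\ell})\le Ca\delta^2\,\mathbb E_\tau n_\ell .$$
Since $\sum_\ell n_\ell\le B$, the average over $\tau$ and $\ell$ is at most $Ca\delta^2B/m\le Ca$, which is below $\frac12$ for large $B$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac12$. Testing each bit, as in Assouad's lemma, gives $\mathbb Ee\ge\frac14$ for uniform $\tau$. By Eq. (6),
$$\mathcal E_{\rm hom}(B)\ge c\sqrt{a\delta}\ge c\,\Lambda^{-q/4}B^{-(q+1)/(4q+6)}.\qquad\square$$

### C.2 Upper bound in Theorem 2

The estimator pools shots across nearby phases. In this subsection, norms and convolutions of functions of $\theta$ are taken with respect to $\lambda$. Let $V_m$ be the de la Vallée Poussin kernel of order $m$. It satisfies $\|V_m\|_2^2\le4m$ and Jackson's inequality
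$$\|G-V_m*G\|_1\le C_km^{-k}\|G^{(k)}\|_1$$
for smooth periodic $G$ and integers $k\ge1$ (DeVore & Lorentz, 1993). Suppose $\|G^{(k)}\|_1\le AD^{k-1}$ for both $k=1$ and $k=\lceil q\rceil+1$. Then
$$\|G-V_m*G\|_1\le CAm^{-1}\min\big(1,(D/m)^{\lceil q\rceil}\big)\le CAD^qm^{-q-1}.\tag{7}$$

**Lemma 4** (Regularity in the phase)**.** *For $\rho\in\mathcal M$, $(x,w)\in\Omega$ and $m\geq1$,*
$$\|f-V_m*f\|_1\le Cm^{-q-1}\big(w^{-q}+w^{-2q-2}\big).$$

*Proof.* Write $f=\sum_jf_j$ with $f_j(\theta)=\int\psi_j\,dP_\rho^\theta$. We use heterodyne outcomes only to represent $f_j$ as an expectation. For $z\in\mathbb R^2$ let $y(\theta)=u_\theta^\top z$. All derivatives of $y$ are bounded by $|z|$. Since $y$ is monotone on each of two half circles, any integrable $g$ satisfies
$$\int_0^{2\pi}|g(y(\theta))|\,|y'(\theta)|^k\,d\theta\le2|z|^{k-1}\int_{\mathbb R}|g|\qquad(k\ge1).\tag{8}$$

*The term $j=0$.* We have $f_0=\mathbb EG_Z$, where $G_z(\theta)=g_0(y(\theta),\frac12)$ and $Z$ is the outcome of $\mathsf M_{0,0}$. By the chain rule, $G_z^{(k)}$ equals $(y')^k\partial_y^kg_0$ plus terms bounded by $C|z|^i|\partial_y^ig_0|$ with $1\le i<k$. Put $D=\langle z\rangle/\langle w\rangle$.

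If $|z|\ge w$, then $D\ge1$, and Eq. (8) with Lemma 3(c) gives $\|G_z^{(k)}\|_1\le CD^{k-1}$. If $|z|<w$, then $|y|\le|x|/2$, and the local bound in Lemma 3(c) gives $|G_z^{(k)}|\le C\langle w\rangle^{k-M}\le CD^{k-1}$. Eq. (1) gives $\mathbb E|Z|^q\le C$. By Eq. (7), $f_0$ contributes at most $Cm^{-q-1}\langle w\rangle^{-q}$.

*The terms $j\ge1$.* Take a smooth partition of unity on the circle with at most $C4^j$ members $\eta_\ell$. Each is supported in an arc $|\theta-\alpha_\ell|<4^{-j}$ and satisfies $|\eta_\ell^{(n)}|\le C_n4^{jn}$. Put
$$\Gamma(y,\theta)=\eta_\ell(\theta)\,g_j\big(y,v_j(\theta-\alpha_\ell)\big),\qquad G_z(\theta)=\Gamma(y(\theta),\theta).$$
Then $\eta_\ell f_j=\mathbb EG_Z$ for the outcome $Z$ of $\mathsf M_{j,\alpha_\ell}$, and $\mathbb E|Z|^q\le C2^{jq}$ by Eq. (1). On the arc, $|v_j^{(n)}|\le C_n4^{j(n-1)}$ for $n\ge1$. With $\omega=(1+2^jw)^{-M}$, Lemma 3(a,b) therefore gives
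$$|\partial_y^i\partial_\theta^n\Gamma|\le C\omega\,2^{ji}4^{jn}(1+2^j|y-x|)^{-M}.$$
By Eq. (8), the term $(y')^k\partial_y^k\Gamma$ of $G_z^{(k)}$ has $L^1$ norm at most $C\omega(2^j|z|)^{k-1}$. Every other term is bounded by $C\omega(2^j|z|)^i4^{j(k-i)}$ for some $i<k$, and is supported on an arc of length $2\cdot4^{-j}$. Thus
$$\|G_z^{(k)}\|_1\le C\omega D^{k-1},\qquad D=2^j|z|+4^j .$$
By Eq. (7), each $\eta_\ell f_j$ contributes at most $C\omega4^{jq}m^{-q-1}$. Summing over $\ell$ and $j$ gives
$$Cm^{-q-1}\sum_{j\ge1}4^{j(q+1)}(1+2^jw)^{-M}\le Cm^{-q-1}w^{-2q-2}.\qquad\square$$

**The estimator.** Measure copy $i$ at an independent uniform phase $\theta_i$, with outcome $X_i$. For $(x,w)\in\Omega$ set
$$\widehat f(\theta)=\frac1B\sum_{i=1}^BV_m(\theta-\theta_i)\,\psi(X_i),\qquad m=\big\lceil R\langle x\rangle\max(w^{-1},w^{-\beta})\big\rceil,$$
where $R=B^{1/(2q+3)}$ and $\beta=2-1/(2q+2)$. The quantity inside the ceiling exceeds $1$ on $\Omega$. The mean of $\widehat f$ is $V_m*f$, and by Eq. (3) its variance is at most $Cm\langle x\rangle^{-q}/B$. Lemma 4 gives
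$$\mathbb E\|\widehat f-f\|_1\le CR^{-q-1}\langle x\rangle^{-q-1}\max(w,w^{-1/2})+C\sqrt{R/B}\,\langle x\rangle^{(1-q)/2}\max(w^{-1/2},w^{-\beta/2}).$$
Since $\beta<2$, integration over $0<w<|x|/4$ leaves at most
$$CR^{-q-1}\langle x\rangle^{1-q}+C\sqrt{R/B}\,\langle x\rangle^{1-q/2},$$
which is integrable in $x$ for $q>4$. Define $\widehat\Phi$ through Lemma 1 as before, and discard the term $\mu_P$. Then
$$\mathbb E\|\widehat\Phi-\Phi(\rho)\|^2\le C\big(R^{-q-1}+\sqrt{R/B}\big)\le CB^{-(q+1)/(2q+3)}.\qquad\square$$

### C.3 Proof of Proposition 3

The lower bound follows from Theorem 1. For the upper bound, fix a phase. Let $F,G$ be the two distribution functions and $U$ their squared Wasserstein distance. Let $F_n,G_n,U_n$ be the empirical versions from $n$ independent shots of each state. We first show that
$$\mathbb E(U_n-U)^2\le C/n.\tag{9}$$
This is a mean-square version of a known bound on the mean absolute error (see Tran, 2026, Theorem 3.1).

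The quantity $U$ is the sum of the two second moments minus $2\int_0^1F^{-1}G^{-1}$. The empirical second moments have variance at most $C/n$. The error in the integral is
$$\int_0^1(F_n^{-1}-F^{-1})\,G_n^{-1}+\int_0^1(G_n^{-1}-G^{-1})\,F^{-1}.$$
Write $\bar t=\min(t,1-t)$, and let $K_n$ be the $q$th absolute moment of $G_n$. Then $|G_n^{-1}(t)|\le K_n^{1/q}\bar t^{-1/q}$. For $u\in(0,1)$ and $u'\in[0,1]$,
$$\Big|\int_u^{u'}\bar t^{-1/q}dt\Big|\le C|u-u'|\,\bar u^{-1/q}.$$
This is immediate when $|u-u'|\le\bar u/2$. Otherwise it follows because the integral is at most $C|u-u'|^{1-1/q}$.

By Fubini's theorem, the first error term is at most $CK_n^{1/q}\int|F_n-F|\,\bar F^{-1/q}dx$ in absolute value, with the integral taken over $\{0<F<1\}$. By independence and Minkowski's inequality, its root mean square is at most
$$Cn^{-1/2}\int\bar F^{1/2-1/q}\,dx\le Cn^{-1/2}\int\langle x\rangle^{1-q/2}dx\le Cn^{-1/2}.$$
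The second term is handled in the same way. This proves Eq. (9).

Let $J$ be the largest integer with $(J+1)2^J\le B$. For each level $j=0,\dots,J$, draw $2^{J-j}$ independent uniform phases. At each of them, take $2^j$ shots of each state and record $U_{2^j}-U_{2^{j-1}}$. The second term uses the first half of the shots and is set to zero when $j=0$. Average within each level, and let $\widehat U$ be the sum of these averages.

The expectations telescope, so by Eq. (9) the bias of $\widehat U$ for $\mathrm{QSW}_2^2$ is at most $C2^{-J/2}$. Each record at level $j$ has second moment at most $C2^{-j}$, so each level contributes variance at most $C2^{-J}$. Therefore
$$\mathbb E\big(\widehat U-\mathrm{QSW}_2^2\big)^2\le C(J+1)2^{-J}\le C\Lambda^2/B .$$
Put $\widehat D=\max(\widehat U,0)^{1/2}$. Then $|\widehat D-\mathrm{QSW}_2|\le|\widehat U-\mathrm{QSW}_2^2|^{1/2}$, and Jensen's inequality gives expected error at most $CB^{-1/4}\Lambda^{1/2}$. □
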